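# Sequential Balanced Active Inference: Unbiased Streaming Designs under Continual Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced active inference selects one batch of labels with the cube method. Its authors asked whether unbiasedness, variance reduction and asymptotic normality can be retained when instances arrive sequentially and the balancing variables keep changing. We give a streaming design that decides on each instance at arrival, while the predictor, the sampling rule and the balancing variables may all be retrained after every label. Its estimator is exactly unbiased for every fixed stream, provided the sampling rule is bounded below and the predictions are square integrable.

Our efficiency results assume an i.i.d. stream, overlap, fourth moments, and approximate second-moment matrices of the balancing variables, which require no labels. With $n$ instances, $n_b$ labels and $d=o(n_b)$ balancing variables, the asymptotic variance is that of an oracle that optimally corrects the current model on the current variables at every step. If this variance stabilizes at a positive value, the estimator is asymptotically normal and valid confidence intervals are available. For polynomially long streams with $n_b/n\to0$, the range extends to $d=o(n_b\log(n/n_b))$, provided the variables have bounded kurtosis, the sampling rule converges uniformly, and a corrected model converges uniformly to the regression function. In a Gaussian model, no procedure can enlarge this range, even if it sees all covariates in advance.

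## 1 Introduction

Labels are often the expensive part of a study, while covariates and model predictions are plentiful. Active inference [2] spends labels where a model is uncertain and removes the selection bias by weighting. Chen, Zhou, Peng and Wang [1] proposed replacing its independent draws by the cube method [4], so that the labeled sample is also balanced on an auxiliary variable. Their procedure needs the whole pool at once and a model fixed before labeling begins.

In many applications neither is available. An instance must be sent for review when it appears, and the model improves as reviews accumulate. The discussion in [1] leaves this setting open and names three properties to be established: unbiasedness, variance reduction and asymptotic normality.

The difficulty is feedback. A balancing rule moves later labeling probabilities to compensate for earlier draws. A retrained model depends on those same draws, so the adjustment and the model's error are correlated, and the usual estimator can be biased. Weighting by the actual conditional probabilities removes the bias, but it also cancels the compensation.

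We run the flight phase of the cube method on a weight function over the covariate space. The random error of each decision is offset by instances that have not yet arrived, using the balancing variables in force when that decision was made. The estimation error is then an exact martingale. Its increments contain the residuals of a regression fitted on *all future outcomes, including those that are never labeled*.

Our main results are the following.

- **Unbiasedness.** We prove exact unbiasedness and a variance identity for every fixed stream and every update rule with probabilities bounded below and square-integrable predictions (Theorem 1).
- **Variance reduction.** Under the i.i.d., overlap, moment and matrix conditions of Assumptions 1–3, we prove a finite-sample oracle inequality (Theorem 2). For $d=o(n_b)$ it yields the stepwise oracle variance, and the models need not converge (Theorem 3).
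- **Inference.** When the oracle variance stabilizes at a positive value, we obtain asymptotic normality and confidence intervals (Theorem 3).
- **More constraints than labels.** With bounded kurtosis and uniform convergence conditions, the design handles $d=o(n_b\log(n/n_b))$ on polynomially long streams with $n_b/n\to0$ (Theorem 3). This range is sharp in a Gaussian model. In that model, procedures with labeling probabilities $O(n_b/n)$ gain nothing from the covariates once $d\gg n_b$ (Theorem 4).

**Related work.** *(1) Active inference.* Building on prediction-powered inference [3], Zrnic and Candès [2] allow continual retraining and prove a martingale central limit theorem under variance stabilization. Later work optimizes the labeling rule [6], selects adaptively from a visible pool [7], or fixes the sample size [8]. The sequential estimators of [2, 6, 7] use conditional labeling probabilities, so their variance depends on the error of the model that has actually been learned. The batch theory of [1] assumes an asymptotic independence conjecture from [5] and an accurate uncertainty model. We use neither assumption.

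*(2) Sequential balancing.* Online discrepancy walks [11, 12] balance vectors chosen independently of the walk's randomness. Covariate-adaptive randomization [13] balances a prespecified feature map. The closest adaptive designs update target propensities between batches [14], or learn a balancing score in a first stage and use it in a second [15]. To our knowledge, no earlier balancing design combines immediate decisions, exact unbiasedness and label-dependent changes of the balancing variables at every step.

*(3) Martingale sampling.* Moving inclusion probabilities along a martingale is the principle of the cube method [4]. Charging each decision's error to later units is the list-sequential idea of Bondesson and Thorburn [9], which our update extends to unseen instances and learned variables. Our entropy calculation follows the spirit of stochastic localization [10]. The lower bound uses the covering argument for restricted isometries [16].

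## 2 Problem setup

Instances $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, arrive in order, and $n$ is known. After seeing $X_t$, we either acquire $Y_t$, recorded as $\xi_t=1$, or pass over it permanently. The label budget is $n_b=bn$, in expectation. The target is the stream mean $\bar Y=n^{-1}\sum_tY_t$, or $\theta^*=\mathbb EY_1$ when the stream is i.i.d.

Before $X_t$ arrives, the analyst supplies three measurable functions:

- a predictor $\hat f_t:\mathcal X\to\mathbb R$;
- a sampling rule $\pi_t:\mathcal X\to[a,1]$, where $a=cb$ and $c\in(0,1]$;
- a vector $\phi_t$ of at most $d$ balancing variables on $\mathcal X$.

These may depend in any way on earlier covariates, decisions and acquired labels, and on independent side information. For example, $\phi_t$ may contain the current uncertainty score or the last layer of a network being fine-tuned.

For an i.i.d. stream with law $P$, the sequential estimator of [2] has variance

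$$
\frac1{n^2}\sum_{t=1}^n\mathbb E\left[\operatorname{Var}(Y_1)+\int (y-\hat f_t(x))^2\Big(\frac1{\pi_t(x)}-1\Big)dP\right].\tag{1}
$$

Our aim is to replace $\hat f_t$ in (1) by the best member of

$$
\mathcal M_t=\{\hat f_t+\beta^\top\phi_t\},
$$

separately for every $t$ and without estimating $\beta$.

## 3 Sequential balanced active inference

The design maintains a positive function $w_t$, starting from $w_0\equiv1$. Instance $t$ is labeled with probability $q_t=\min\{1,\pi_t(X_t)w_{t-1}(X_t)\}$. Its weight and its decision error are

$$
\omega_t=\frac{\xi_tw_{t-1}(X_t)}{q_t},\qquad m_t=\omega_t-w_{t-1}(X_t).
$$

Whenever $q_t<1$, the weight is the familiar $\xi_t/\pi_t(X_t)$. Define

$$
u_t=a\,w_{t-1}\Big(\frac1{\pi_t}-w_{t-1}\Big)_+ .
$$

The update uses a positive definite matrix $H_t$, chosen before $X_t$ arrives. For efficiency it should approximate $G_t=\int\phi_t\phi_t^\top u_t\,dP$.

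**Stabilization.** Choose $W\ge2$ and $\varepsilon\in(0,1)$ with $\varepsilon^2n\ge1$, and set

$$
\Lambda=\frac d{\varepsilon^4},\qquad \tau=\frac{a\varepsilon^2n}2 .
$$

Step $t$ belongs to the *flight phase* if $n-t\ge\varepsilon^2n$, and then $\gamma_t=1/(n-t)$. The remaining steps form the *landing phase*, where $\gamma_t=0$. Writing $[\cdot]_\tau$ for truncation to $[-\tau,\tau]$, let

$$
\begin{aligned}
K_t(x,x')&=\phi_t(x)^\top H_t^{-1}\phi_t(x'),\\
A_t&=\{x:w_{t-1}(x)\le W,\ K_t(x,x)\le\Lambda\},\\
\widetilde K_t(x,x')&=1_{A_t}(x)\,[K_t(x,x')]_\tau\,1_{A_t}(x').
\end{aligned}
$$

**Algorithm 1: Sequential balanced active inference**

For $t=1,\dots,n$:

1. Update $\hat f_t,\pi_t,\phi_t$ and $H_t$ using the past.
2. Observe $X_t$, draw $\xi_t\sim\operatorname{Bernoulli}(q_t)$, and compute $\omega_t$ and $m_t$.
3. Set $k_t(x)=\gamma_tu_t(x)\widetilde K_t(X_t,x)$ and $w_t=w_{t-1}-m_tk_t$.

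Return

$$
\hat\theta=\frac1n\sum_{t=1}^n\Big[\hat f_t(X_t)+\omega_t\{Y_t-\hat f_t(X_t)\}+\sum_{s<t}m_sk_s(X_t)\{\hat f_s(X_t)-\hat f_t(X_t)\}\Big].\tag{2}
$$

The first two terms form the general difference estimator used in [1]. The third corrects for retraining, and it vanishes when the predictor is fixed.

**Remark 1.** *If $H_t=G_t$ and $\widetilde K_t=K_t$, a flight step satisfies*

$$
m_t\phi_t(X_t)+(n-t)\int(w_t-w_{t-1})\phi_t\,dP=0 .
$$

*This is the balancing equation of the cube method, with the covariate law standing in for the undecided units. Each step has its own equation, which is why $\phi_t$ may change.*

**Implementation.** The value $w_{t-1}(X_t)$ is obtained by replaying the stored updates at $X_t$. Given the matrices $H_t$, a direct implementation uses $O(n^2)$ model and kernel evaluations.

## 4 Theoretical properties

The first result needs no model for the data and no accuracy of $H_t$.

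**Theorem 1 (Exact unbiasedness).** *Fix any stream and any update rule as in Section 2 for which the values $\hat f_t(X_s)$ are square integrable. Define*

$$
e_t=Y_t-\hat f_t(X_t)-\sum_{s>t}k_t(X_s)\{Y_s-\hat f_t(X_s)\}.
$$

*Then $\hat\theta-\bar Y=n^{-1}\sum_tm_te_t$, and*

$$
\mathbb E\hat\theta=\bar Y,\qquad \operatorname{Var}(\hat\theta)=\frac1{an^2}\sum_{t=1}^n\mathbb E[u_t(X_t)e_t^2].
$$

*If $\pi_t(X_t)$ is nonrandom and at most $2/(3W)$, then $\mathbb P(\xi_t=1)=\pi_t(X_t)$.*

The efficiency results use three assumptions. They concern a comparison sequence $g_t\in\mathcal M_t$, which may depend on the past and on the unknown law $P$. The algorithm does not know $g_t$.

**Assumption 1.** *The $Z_t$ are i.i.d. with law $P$ and $\mathbb EY_1^4<\infty$. There is a nonrandom function $R$ with $M=\|R\|_{L^4(P)}<\infty$ such that $|y-\hat f_t(x)|\le R(x,y)$ and $|y-g_t(x)|\le R(x,y)$ for all $t$.*

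**Assumption 2.** *For all $t$, $cb\le\pi_t\le b/c$ and $\int\pi_t\,dP\le b$.*

**Assumption 3.** *For all $t$, the matrix $\Sigma_t=\int\phi_t\phi_t^\top dP$ is finite and invertible, and*

$$
G_t+\varepsilon^2\Sigma_t\preceq H_t\preceq G_t+3\varepsilon^2\Sigma_t .
$$

Assumption 1 holds for bounded labels and bounded $\hat f_t,g_t$, however they are trained. The lower bound in Assumption 2 follows from mixing with uniform sampling. Assumption 3 involves covariates only, and it can always be met when their law is known. Remark 3 treats an unlabeled reference sample.

We say that the balancing variables have *kurtosis at most $\kappa$* if $\int(\beta^\top\phi_t)^4dP\le\kappa(\beta^\top\Sigma_t\beta)^2$ for all $\beta$ and $t$. Put

$$
\delta=\begin{cases}0,&\Lambda\le\tau,\\ \kappa W\Lambda^2/(\varepsilon^4\tau^3),&\Lambda>\tau,\end{cases}
\qquad
\eta=\varepsilon+\Big(\frac d{\tau\log W}\Big)^{1/4}+\Big(\frac{W\Lambda}{\varepsilon^2n}\Big)^{1/2}+\delta .
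$$

**Theorem 2 (Oracle inequality).** *Suppose Assumptions 1–3 hold. If $\Lambda>\tau$, suppose also that the kurtosis is at most $\kappa$. Then $\mathbb E\hat\theta=\theta^*$ and $\operatorname{Var}(\hat\theta)=\operatorname{Var}(Y_1)/n+\mathbb E(\hat\theta-\bar Y)^2$. For an absolute constant $C$,*

$$
\big\{n_b\mathbb E(\hat\theta-\bar Y)^2\big\}^{1/2}\le
\left\{\frac bn\sum_{t=1}^n\mathbb E\int (y-g_t(x))^2\,w_{t-1}\Big(\frac1{\pi_t}-w_{t-1}\Big)_+dP\right\}^{1/2}+\frac{CM\eta}{\sqrt c}.
$$

*If $\pi_t=\pi$ and $g_t=g$ are nonrandom, the expression in the large braces is at most $b\,\mathbb E[(Y_1-g(X_1))^2/\pi(X_1)]$.*

**Remark 2.** *The proof allows the updates to be driven by an outcome other than the one being estimated. Let $\chi\in L^4(P)$ be a fixed function in the span of every $\phi_t$. Taking outcome $\chi(X)$, predictor zero and $g_t=\chi$ shows that $n^{-1}\sum_t(\omega_t-1)\chi(X_t)$ has root mean square at most $C\|\chi\|_4\,\eta/\sqrt{cn_b}$. Thus the realized sample is approximately balanced.*

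For the asymptotic results, write $f(x)=\mathbb E[Y_1\mid X_1=x]$ and $\sigma^2(x)=\operatorname{Var}(Y_1\mid X_1=x)$. Consider a sequence of problems with $n_b\to\infty$, $c$ fixed, and $M$ and $\mathbb EY_1^4$ bounded. We distinguish two regimes.

**Regime A (arbitrary updates).** Here $d=o(n_b)$, and $g_t$ minimizes $\int(y-g(x))^2(1/\pi_t-1)\,dP$ over $g\in\mathcal M_t$. Take $W=2$ and $\varepsilon\to0$ with $\varepsilon^6n_b/d\to\infty$. Set

$$
V_t=b\left[\operatorname{Var}(Y_1)+\int(y-g_t(x))^2\Big(\frac1{\pi_t}-1\Big)dP\right].
$$

**Regime B (more variables than labels).** Here $b\to0$, $n\le n_b^{C_0}$ for a fixed $C_0$, the kurtosis is bounded, and

$$
d=o\big(n_b\log(n/n_b)\big).
$$

For some nonrandom rule $\pi$ satisfying Assumption 2, we require $n^{-1}\sum_t\mathbb E\rho_t\to0$, where

$$
\rho_t=\|\pi/\pi_t-1\|_\infty+\min\{1,\|g_t-f\|_\infty\}.
$$

Take $W=\min\{b^{-1/2},n_b^{1/2}\}$. Let $\varepsilon\to0$ slowly enough that $\eta\to0$ and $\tau\to\infty$; the proof shows that this is possible. Set $V_t=b\int\sigma^2/\pi\,dP$.

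Regime B asks that $\mathcal M_t$ contain a good approximation to $f$. The fitted model $\hat f_t$ may be inconsistent.

To construct intervals, fix an integer $B$ dividing $n$ and split the stream into $B$ consecutive blocks. Run Algorithm 1 in each, with horizon $n/B$ and $w$ reset to one. Training continues across blocks. Let $\bar\theta$ be the mean of the estimates $\hat\theta^{(j)}$, and for $B\ge2$ put

$$
S^2=\frac1{B(B-1)}\sum_{j=1}^B(\hat\theta^{(j)}-\bar\theta)^2 .
$$

**Theorem 3 (Oracle variance and asymptotic normality).** *Suppose Assumptions 1–3 hold in Regime A or Regime B, and fix $B\ge1$.*

*(a) The expected number of labels is at most $(1+o(1))n_b$, and*

$$
n_b\operatorname{Var}(\bar\theta)=\frac1n\sum_{t=1}^n\mathbb EV_t+o(1).
$$

*For $B\ge2$, $\mathbb ES^2=\operatorname{Var}(\bar\theta)$ exactly.*

*(b) If $n^{-1}\sum_t|V_t-V|\to0$ in probability for a constant $V>0$, then*

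$$
\sqrt{n_b}\,(\bar\theta-\theta^*)\xrightarrow{d}\mathcal N(0,V).
$$

*For $B\ge2$, the Student interval $\bar\theta\pm t_{B-1,1-\alpha/2}S$ then has coverage tending to $1-\alpha$.*

In Regime A, the variance is (1) with every predictor replaced by its optimal correction. Each summand is at most its uncorrected counterpart, because $\hat f_t\in\mathcal M_t$. In Regime B, only the label noise remains.

**Remark 3.** *In Regime A, let $P$ and $d$ be fixed, let $\phi_t$ and $\Sigma_t^{-1}$ be uniformly bounded, and let the entries of $\phi_t\phi_t^\top$ and $a(1/\pi_t-1)\phi_t\phi_t^\top$ lie in a fixed Glivenko–Cantelli class. Take $H_t$ to be the average of $\{a(1/\pi_t-1)+2\varepsilon^2\}\phi_t\phi_t^\top$ over an independent unlabeled sample of diverging size, replaced by the identity if singular. If $\varepsilon\to0$ slowly enough, Theorem 3(b) holds without Assumption 3. See Appendix A.4.*

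We finally show that the dimension range in Regime B cannot be enlarged. Consider the model

$$
X\sim\mathcal N(0,I_d),\qquad Y\mid X\sim\mathcal N(\theta+\beta^\top X,\sigma^2),\qquad \theta\sim\mathcal N(0,1),\quad\beta\sim\mathcal N(0,I_d/d),
$$

with independent priors and fixed $\sigma>0$. The *risk* is the mean squared error for $\theta$, averaged over the prior. Every procedure is limited to $n_b$ labels in expectation.

**Theorem 4 (Sharp dimension threshold).** *In this model, let $n_b\to\infty$ and $b\to0$.*

*(a) If $n\le n_b^{C_0}$ and $d=o(n_b\log(n/n_b))$, then Algorithm 1 with $\hat f_t=0$, $\pi_t=b$ and $\phi_t=(1,x)$, run under Assumption 3 with the tuning of Regime B, has risk $(\sigma^2+o(1))/n_b$.*

*(b) If $d\ge c_0n_b\log(n/n_b)$ for a fixed $c_0>0$, then every procedure satisfies $\liminf n_b\cdot\mathrm{risk}>\sigma^2$. This includes procedures that see all covariates in advance and choose labels adaptively.*

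*(c) If $d/n_b\to\infty$, then every streaming procedure whose conditional labeling probabilities are at most $b/c$ has risk at least $(\sigma^2+1-o(1))/n_b$, whatever its estimator.*

The value in (c) is the risk of the mean of a uniform sample. Thus, for polynomially long streams with $n_b\ll d\ll n_b\log(n/n_b)$, sequential active inference under Assumption 2 gains nothing in this model from any amount of modeling. Sequential balancing removes the entire covariate contribution to first order.

## 5 Discussion

Balancing is compatible with immediate decisions and continual retraining. In the Gaussian model with polynomially long streams, it reaches the oracle variance over the same range of dimensions as the best procedure with access to the whole pool.

Several restrictions remain. The budget is controlled in expectation, the balance is approximate, and the horizon is known. For general update rules, efficiency relies on Assumption 3, and we have not shown that the stream alone can supply these matrices in high dimension. Normality requires stabilization, as it does in [2]. The remainder $\eta$ has not been optimized, and performance at practical sample sizes has not been tested.

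## References

[1] B. Chen, Z. Zhou, L. Peng and Z. Wang. Balanced active inference. *NeurIPS*, 2025.

[2] T. Zrnic and E. Candès. Active statistical inference. *ICML*, 2024.

[3] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

[4] J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91:893–912, 2004.

[5] L. Davezies, G. Hollard and P. Vergara Merino. Revisiting randomization with the cube method. arXiv:2407.13613, 2024.

[6] V. Ma and E. Candès. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211, 2026.

[7] S. Wu, Y. Nair, A. Maechler and E. Candès. Pro-active inference. arXiv:2610.34681, 2026.

[8] E. Skalnes and M. Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

[9] L. Bondesson and D. Thorburn. A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics*, 35:466–483, 2008.

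[10] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

[11] R. Alweiss, Y. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[12] D. Arbour, D. Dimmery, T. Mai and A. Rao. Online balanced experimental design. *ICML*, 2022.

[13] W. Ma, P. Li, L.-X. Zhang and F. Hu. A new and unified family of covariate adaptive randomization procedures and their properties. *Journal of the American Statistical Association*, 119, 2024.

[14] J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

[15] S. Zhang, W. Ma and J. Xin. Two-stage randomization with a learned balancing score: Efficiency and robust inference. arXiv:2611.36996, 2026.

[16] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263, 2008.

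[17] P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[18] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix

## A Proof

Write $\xi_t=1\{U_t\le q_t\}$ with independent uniform variables $U_t$. Let $\mathcal F_t$ be generated by the side information and $(Z_s,U_s)_{s\le t}$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the entire stream. The objects $\hat f_t,g_t,\pi_t,\phi_t,H_t,u_t$ are $\mathcal F_{t-1}$-measurable, while $k_t$ and $e_t$ are $\mathcal G_{t-1}$-measurable.

### A.1 Technical lemmas

**Lemma 1.** *We have $0\le u_t\le w_{t-1}$, $|m_t|\le1/a$, and*

$$
\mathbb E[m_t\mid\mathcal G_{t-1}]=0,\qquad \mathbb E[m_t^2\mid\mathcal G_{t-1}]=u_t(X_t)/a .
$$

*Also $|w_t/w_{t-1}-1|\le1/2$ and $0<w_t\le3W/2$. For every $x$, $w_t(x)$ is a martingale with mean one, also conditionally on the stream.*

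*Proof.* Abbreviate $w=w_{t-1}(X_t)$ and $\pi=\pi_t(X_t)$. If $\pi w\ge1$, then $m_t=0=u_t(X_t)$. Otherwise $m_t=\xi_t/\pi-w$ is centered, is bounded by $1/\pi$, and has variance $w(1/\pi-w)$.

Since $a\le\pi_t$, we have $u_t\le w_{t-1}$. Hence $|m_tk_t|\le a^{-1}\gamma_t\tau w_{t-1}\le w_{t-1}/2$. A value above $W$ is never changed, which gives the upper bound on $w_t$. The martingale property follows because $k_t$ is $\mathcal G_{t-1}$-measurable. ∎

For square-integrable $\mathcal G_{t-1}$-measurable variables $\alpha_t$, define

$$
\|\alpha\|_*^2=\frac1n\sum_t\mathbb E[u_t(X_t)\alpha_t^2].
$$

By Lemma 1, the terms $m_t\alpha_t$ are martingale differences, so

$$
n_b\,\mathbb E\Big(\frac1n\sum_tm_t\alpha_t\Big)^2=\frac{\|\alpha\|_*^2}c.\tag{3}
$$

The remaining lemmas use the hypotheses of Theorem 2. Let $d\mu_t=u_t\,dP$, and let $\|\cdot\|_t$ be the norm of $L^2(\mu_t)$. We regard kernels as integral operators with respect to $\mu_t$, acting on functions of $x$. Put $J_t=1_{A_t}K_t1_{A_t}$ in the flight phase and $J_t=0$ in the landing phase.

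**Lemma 2.** *At every flight step:*

*(i) $0\preceq K_t\preceq I$ and $0\preceq J_t\preceq I$.*

*(ii) $\int K_t(x,x)\,d\mu_t\le d$ and $\int\widetilde K_t(x',x)^2\mu_t(dx')\le1_{A_t}(x)K_t(x,x)$.*

*(iii) If $p=\beta^\top\phi_t$, then $\|(I-K_t)p\|_t^2\le3\varepsilon^2\int p^2dP$.*

*(iv) $\|J_t-\widetilde K_t\|_{\mathrm{op}}\le\delta$.*

*Proof.* Drop the index $t$. The operator $K$ is positive semidefinite, and its nonzero eigenvalues are those of $H^{-1/2}GH^{-1/2}\preceq I$. This gives (i). Part (ii) follows from $\operatorname{tr}(H^{-1}G)\le d$ and $H^{-1}GH^{-1}\preceq H^{-1}$.

For (iii), part (i) gives

$$
\|(I-K)p\|^2\le\langle p,(I-K)p\rangle=\beta^\top(G-GH^{-1}G)\beta\le\beta^\top(H-G)\beta .
$$

The last inequality holds because the two matrices differ by $(H-G)H^{-1}(H-G)\succeq0$. Now apply Assumption 3.

For (iv), note that $|K|\le\Lambda$ on $A\times A$, so no truncation occurs if $\Lambda\le\tau$. Otherwise use $|K-[K]_\tau|\le K^4/\tau^3$, $u\le W$ on $A$, and $\Sigma\preceq\varepsilon^{-2}H$. For $x\in A$ these give

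$$
\int_A|K-[K]_\tau|(x,x')\,\mu(dx')\le\frac{\kappa W}{\tau^3}\big\{\phi(x)^\top H^{-1}\Sigma H^{-1}\phi(x)\big\}^2\le\frac{\kappa W\Lambda^2}{\varepsilon^4\tau^3}.
$$

The kernel of $J-\widetilde K$ is symmetric, so Schur's test bounds its operator norm by the same quantity. ∎

**Lemma 3.** *Let $\psi(w)=w\log w-w+1$. For every $t$ and every nonrandom $\chi\in L^2(P)$ depending only on $x$,*

$$
\mathbb E\int\psi(w_t)\,dP\le\frac d\tau,\tag{4}
$$

$$
\mathbb E\int_{A_t^c}R^2\,d\mu_t\le2M^2\eta^2,\tag{5}
$$

$$
\mathbb E\Big(\int(w_t-1)\chi\,dP\Big)^2\le\frac{(1+\delta)^2}\tau\int\chi^2dP.\tag{6}
$$

*Proof.* First, $a^{-1}\sum_t\gamma_t^2\le2/(a\varepsilon^2n)=1/\tau$.

Fix $x$ and write $w_t(x)=w_{t-1}(x)(1+\zeta)$, where $\mathbb E[\zeta\mid\mathcal F_{t-1}]=0$. We have $(1+\zeta)\log(1+\zeta)\le\zeta+\zeta^2$. The conditional expected increase in $\psi(w_t(x))$ is therefore at most

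$$
\frac{\gamma_t^2u_t(x)^2}{a\,w_{t-1}(x)}\int\widetilde K_t(x',x)^2\mu_t(dx')\le\frac{\gamma_t^2}a\,u_t(x)K_t(x,x).
$$

By Lemma 2(ii), its integral is at most $\gamma_t^2d/a$. Summing over time proves (4).

For $w\ge W\ge2$, we have $\psi(w)\ge\frac14w\log W$. Together with Markov's inequality for $K_t(x,x)$, this yields

$$
\mathbb E\mu_t(A_t^c)\le\varepsilon^4+\frac{4d}{\tau\log W}.
$$

Since $R$ is nonrandom and $\mathbb Ew_{t-1}(x)=1$, we also have $\mathbb E\int R^4d\mu_t\le M^4$. Cauchy–Schwarz proves (5).

Finally, $\int w_t\chi\,dP$ is a martingale with increments $-m_t\gamma_t(\widetilde K_t\chi)(X_t)$. By Lemma 2(i) and (iv), their second moments are at most $a^{-1}\gamma_t^2(1+\delta)^2\int\chi^2dP$. Summing proves (6). ∎

**Lemma 4.** *With $v_t=f-g_t$,*

$$
e_t=Y_t-g_t(X_t)-(J_tv_t)(X_t)+\Delta_t,\qquad\|\Delta\|_*\le CM\eta .
$$

*Proof.* Put $p_t=g_t-\hat f_t$, so that $|p_t|\le2R$. In the landing phase, $\Delta_t=p_t(X_t)$. There are at most $2\varepsilon^2n$ such steps, and they contribute at most $8\varepsilon^2M^2$ to $\|\Delta\|_*^2$.

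Consider a flight step. Given $\mathcal F_{t-1}$ and $Z_t$, the functions $k_t$ and $\hat f_t$ are fixed and the later instances are i.i.d. Hence

$$
\sum_{s>t}k_t(X_s)\{Y_s-\hat f_t(X_s)\}=\{\widetilde K_t(p_t+v_t)\}(X_t)+N_t,
$$

where $N_t$ is conditionally centered, with conditional variance at most $\gamma_t\int u_t(x)^2\widetilde K_t(X_t,x)^2R^2dP$. Multiply by $u_t(X_t)$ and integrate over $X_t$. Lemma 2(ii) and the definition of $A_t$ give

$$
\mathbb E[u_t(X_t)N_t^2]\le\gamma_tW\Lambda\,\mathbb E\int w_{t-1}R^2dP\le\frac{W\Lambda M^2}{\varepsilon^2n}.
$$

The remainder is

$$
\Delta_t=\{(I-J_t)p_t+(J_t-\widetilde K_t)(p_t+v_t)\}(X_t)-N_t .
$$

Since $p_t+v_t=f-\hat f_t$, Lemma 2(iv) bounds the expected squared norm of the second function by $\delta^2M^2$. For the first function,

$$
(I-J_t)p_t=1_{A_t^c}p_t+1_{A_t}(I-K_t)p_t+1_{A_t}K_t(1_{A_t^c}p_t).
$$

Its norm is at most $2\|1_{A_t^c}p_t\|_t+2\sqrt3\,\varepsilon M$ by Lemma 2(i) and (iii). Applying (5) completes the proof. ∎

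### A.2 Proof of Theorem 1

The update gives $1-w_{t-1}(X_t)=\sum_{s<t}m_sk_s(X_t)$. Therefore

$$
\omega_t-1=m_t-\sum_{s<t}m_sk_s(X_t).
$$

Subtracting $Y_t$ from the $t$-th summand of (2) leaves

$$
m_t\{Y_t-\hat f_t(X_t)\}-\sum_{s<t}m_sk_s(X_t)\{Y_t-\hat f_s(X_t)\}.
$$

Summing over $t$ and exchanging the order of summation gives $\sum_tm_te_t$. Because $e_t$ is $\mathcal G_{t-1}$-measurable, Lemma 1 gives the mean and the variance.

If $\pi_t(X_t)\le2/(3W)$, then $q_t=\pi_t(X_t)w_{t-1}(X_t)$. When $\pi_t(X_t)$ is nonrandom, the expectation of $q_t$ is $\pi_t(X_t)$. ∎

### A.3 Proof of Theorem 2

Conditioning on the stream and applying Theorem 1 gives unbiasedness and the variance decomposition. The leading term in Lemma 4 equals

$$
Y_t-f(X_t)+\{(I-J_t)v_t\}(X_t).
$$

Given $\mathcal F_{t-1}$, its second moment weighted by $u_t(X_t)$ is

$$
\int\sigma^2d\mu_t+\|(I-J_t)v_t\|_t^2\le\int(y-g_t(x))^2d\mu_t,
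$$

since $0\preceq J_t\preceq I$. The inequality now follows from (3), Lemma 4 and $a/c=b$. For nonrandom $\pi$ and $g$, use $w(1/\pi-w)_+\le w/\pi$ and $\mathbb Ew_{t-1}(x)=1$. ∎

### A.4 Proof of Theorem 3

We first treat one block. Define

$$
D_t=Y_t-\theta^*+m_t\{Y_t-g_t(X_t)\}.
$$

These are $\mathcal F_t$-martingale differences, with

$$
Q_t:=b\,\mathbb E[D_t^2\mid\mathcal F_{t-1}]=b\operatorname{Var}(Y_1)+\frac1c\int(y-g_t(x))^2u_t\,dP .
$$

In each regime we verify the budget claim and

$$
\eta\to0,\qquad\frac1n\sum_t\mathbb E\|J_tv_t\|_t^2\to0,\qquad\frac1n\sum_t\mathbb E|Q_t-V_t|\to0.\tag{7}
$$

**Regime A.** Since $d/(\varepsilon^6n_b)\to0$, eventually $\Lambda\le\tau$. Moreover $\eta\to0$ and $d/\tau=o(\varepsilon^4)$. On $(0,3]$ we have $(w-1)^2\le6\psi(w)$ and $(w-1)^4\le24\psi(w)$.

Let $u_t^\circ=a(1/\pi_t-1)$. The map $w\mapsto aw(1/\pi_t-w)_+$ is 1-Lipschitz on $[0,\infty)$, so $|u_t-u_t^\circ|\le|w_{t-1}-1|$. By (4),

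$$
\mathbb E|Q_t-V_t|\le c^{-1}M^2\sqrt{6d/\tau}\to0 .
$$

The normal equations for $g_t$ state that $\int\phi_tv_tu_t^\circ\,dP=0$. Hence

$$
\ell_t:=\int\phi_tv_t\,d\mu_t=\int\phi_tv_t(u_t-u_t^\circ)\,dP .
$$

Lemma 2(i), Assumption 3 and Bessel's inequality give

$$
\|K_tv_t\|_t^2\le\ell_t^\top H_t^{-1}\ell_t\le\varepsilon^{-2}\int v_t^2(w_{t-1}-1)^2dP .
$$

The expectation of the right side is at most $\varepsilon^{-2}M^2\sqrt{24d/\tau}\to0$. Also $\|J_tv_t\|_t\le\|K_tv_t\|_t+\|1_{A_t^c}v_t\|_t$, so (5) completes the proof of (7). Finally, $\mathbb Eq_t\le b+(b/c)\sqrt{6d/\tau}$, which gives the budget claim.

**Regime B.** We have $\log W\ge\log(1/b)/(2C_0)$ and $d=O(n_b\log n_b)$. For each fixed $\varepsilon$, it follows that

$$
\frac d{\tau\log W}\to0,\qquad\frac{W\Lambda}{\varepsilon^2n}=O\big(b^{1/2}\log(1/b)\big),\qquad\delta=O\big(n_b^{-1/2}\log^2n_b\big).
$$

Thus $\eta\to0$ and $\tau\to\infty$ for a sufficiently slowly decreasing $\varepsilon$. This choice depends only on the sequences $n,n_b,d$ and the constants $c,\kappa$.

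Put $F(x)=1+\mathbb E[R(Z_1)^2\mid X_1=x]$ and $I_t=\int w_{t-1}F\,dP$. By (6), the $I_t$ are bounded in $L^2$. The $\rho_t$ are uniformly bounded, so Cauchy–Schwarz gives $n^{-1}\sum_t\mathbb E[\rho_tI_t]\to0$.

We have $v_t^2\le\rho_tF$ and $\sigma^2\le F$. In particular, $\|J_tv_t\|_t^2\le\rho_tI_t$. Next,

$$
\Big|\frac{u_t}c-\frac{b\,w_{t-1}}\pi\Big|\le w_{t-1}\Big(\frac{\rho_t}c+\frac32bW\Big).
$$

Consequently,

$$
|Q_t-V_t|\le b\operatorname{Var}(Y_1)+\Big(\frac{2\rho_t}c+\frac32bW\Big)I_t+\Big|\int(w_{t-1}-1)\frac{b\sigma^2}\pi\,dP\Big| .
$$

Here $bW\to0$, and the last term tends to zero in $L^2$, uniformly in $t$, by (6). This proves (7). The budget claim follows from $\mathbb Eq_t\le b+(b/c)\mathbb E[\rho_tI_t]$.

**Conclusion.** Lemma 4, (3) and (7) yield

$$
\sqrt{n_b}\,(\hat\theta-\theta^*)=\sqrt{b/n}\sum_tD_t+o_{L^2}(1).\tag{8}
$$

For fixed $B$, the same argument applies in each block, with earlier blocks treated as side information. Averaging gives (8) for $\bar\theta$. The leading term has variance $n^{-1}\sum_t\mathbb EQ_t=O(1)$, so (7) gives the variance formula in (a).

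Each block estimate has conditional mean $\theta^*$ given the earlier blocks. The estimates are therefore uncorrelated with a common mean, which gives $\mathbb ES^2=\operatorname{Var}(\bar\theta)$.

For (b), we use the following martingale central limit theorem [17]. If the conditional variances of a martingale difference array sum to a quantity converging in probability to a constant, and the fourth moments sum to $o(1)$, then the row sums converge to a centered normal law with that variance.

By Lemma 1, $\mathbb E[m_t^4(Y_t-g_t(X_t))^4]\le M^4/a^3$. Hence

$$
(b/n)^2\sum_t\mathbb ED_t^4=O(1/n_b).
$$

By (7) and stabilization, the average of $Q_t$ over each block converges to $V$. Apply the theorem to linear combinations of the block sums. The Cramér–Wold device shows that the variables $\sqrt{n_b/B}\,(\hat\theta^{(j)}-\theta^*)$ converge jointly to independent $\mathcal N(0,V)$ variables. Both claims in (b) follow. ∎

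**Proof of Remark 3.** Within a block, $\int|w_t-1|\,dP$ is a nonnegative submartingale. By Doob's inequality and (4), its maximum is $O_p(\sqrt{d/\tau})=o_p(\varepsilon^2)$. Choose $\varepsilon$ to decrease so slowly that the uniform empirical error over the reference sample is also $o_p(\varepsilon^2)$. Then

$$
\max_t\|H_t-G_t-2\varepsilon^2\Sigma_t\|_{\mathrm{op}}=o_p(\varepsilon^2).
$$

To use (4) here, run this argument for the auxiliary procedure that substitutes $G_t+2\varepsilon^2\Sigma_t$ whenever the empirical matrix violates Assumption 3. That procedure satisfies the assumption by construction. The display shows that, with probability tending to one, it never substitutes. It then coincides with the actual procedure, so both have the same limits in distribution. ∎

### A.5 Proof of Theorem 4

Let $T$ be the labeled set and $X_T$ its $|T|\times d$ covariate matrix. We may assume $|T|\ge1$, at the cost of one additional label. Put $\lambda_T=\lambda_{\min}(X_TX_T^\top/d)$.

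Condition on the covariates and the procedure's randomness. The selection depends only on labels already observed, so the posterior is the same as for a fixed set $T$. The posterior variance of $\theta$ is therefore

$$
\Big\{1+\mathbf 1^\top(\sigma^2I+X_TX_T^\top/d)^{-1}\mathbf 1\Big\}^{-1}\ge L(|T|,\lambda_T),\qquad L(k,\lambda)=\frac{\sigma^2+\lambda}{\sigma^2+\lambda+k}.
$$

The function $L$ increases in $\lambda$, and it is convex and decreasing in $k$. By Jensen's inequality,

$$
\mathrm{risk}\ge\mathbb EL(|T|,\lambda_T)\ge\mathbb EL(|T|,0)\ge\frac{\sigma^2-o(1)}{n_b}.\tag{9}
$$

We use the following bound [18]. For a $k\times d$ standard Gaussian matrix with $k\le d$, each of the inequalities $s_{\max}\le\sqrt d+\sqrt k+x$ and $s_{\min}\ge\sqrt d-\sqrt k-x$ fails with probability at most $e^{-x^2/2}$.

**(a)** The $d+1$ variables $(1,x)$ have kurtosis at most 3, and $\mathbb Eq_t\le b$. Given $(\theta,\beta)$, apply Theorem 2 with $g_t=\theta+\beta^\top x$ and $M\le C(\sigma+|\theta|+\|\beta\|)$. This gives

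$$
n_b\,\mathbb E[(\hat\theta-\theta)^2\mid\theta,\beta]\le(\sigma+CM\eta)^2+b(\sigma^2+\|\beta\|^2).
$$

The tuning does not depend on $(\theta,\beta)$, and $\eta\to0$. Averaging over the prior and using (9) proves (a).

**(b)** Put $k_0=\lfloor2n_b\rfloor$ and $C_1=3/c_0$. Then $k_0=o(d)$, and eventually $\binom n{k_0}\le e^{C_1d}$. With $C_2=2+2\sqrt{C_1}$, a union bound shows that $\|X_T\|_{\mathrm{op}}\le C_2\sqrt d$ for all sets of size $k_0$, with probability tending to one.

Define $\lambda_0>0$ by $4e\lambda_0=e^{-4C_1}$. For a fixed set $T$ and a fixed unit vector $z$, the chi-squared Chernoff bound gives

$$
\mathbb P\big(\|X_T^\top z\|^2\le4\lambda_0d\big)\le(4e\lambda_0)^{d/2}=e^{-2C_1d}.
$$

The unit sphere of $\mathbb R^{k_0}$ has a net of mesh $\sqrt{\lambda_0}/C_2$ with at most $(3C_2/\sqrt{\lambda_0})^{k_0}=e^{o(d)}$ points. Take a union bound over sets and net points, and use the operator norm bound to pass from the net to the sphere. With probability tending to one, $\lambda_T\ge\lambda_0$ for every $T$ with $|T|\le k_0$.

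Markov's inequality gives $\mathbb P(|T|\le k_0)\ge1/2-o(1)$. For $k\ge1$,

$$
L(k,\lambda_0)-L(k,0)=\frac{\lambda_0k}{(\sigma^2+\lambda_0+k)(\sigma^2+k)}\ge\frac{c_1}k,
$$

where $c_1>0$ depends only on $\sigma$ and $c_0$. Adding this gain in (9) gives $n_b\cdot\mathrm{risk}\ge\sigma^2+c_1/4-o(1)$.

**(c)** Every labeled instance belongs to $T_0=\{t:U_t\le b/c\}$. This set is independent of the covariates and has size $O_p(n_b)=o_p(d)$. Hence $\lambda_{T_0}\to1$ in probability, and $\lambda_T\ge\lambda_{T_0}$.

Fix $\lambda\in(0,1)$ and let $E=\{\lambda_{T_0}\ge\lambda\}$. Jensen's inequality, applied conditionally on $E$, gives

$$
\mathrm{risk}\ge\mathbb P(E)\,L\Big(\frac{n_b+1}{\mathbb P(E)},\lambda\Big)=\frac{\sigma^2+\lambda-o(1)}{n_b}.
$$

Letting $\lambda\uparrow1$ completes the proof. ∎
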